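# Moving the Tilt into the Circuit: Exponential Amplification of Optimal Solutions by Fixed-Depth QAOA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tilted losses reward rare low-energy outcomes, but they can only find outcomes that the ansatz produces. We prove a lower bound on the probability with which fixed-depth QAOA, at its best angles, produces a prescribed target. The bound holds for every cost function. It compares the tilted loss of the *untrained* state with the energy of the target under noise. When their difference, weighted by the tilt, is linear in the number $n$ of qubits at constant noise, one layer beats random guessing by a factor exponential in $n$. Examples include MaxCut on every bounded-degree graph without isolated vertices, and low-autocorrelation binary sequences. For typical Sherrington–Kirkpatrick instances and Erdős–Rényi graphs of large constant average degree, each exact optimum can be given probability $2^{-0.96n}$ at depth one and $2^{-0.8n}$ at a fixed depth. With $n$ ancillas, the general bound also holds for noncommuting Hamiltonians. Tilted training over two parameters realizes the gain, whereas depth-one mean-energy training can have success probability zero. The shot counts remain exponential, and we claim no advantage over the best classical algorithms.

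## Introduction.

The quantum approximate optimization algorithm (QAOA) [1] is usually trained on its mean energy, although the user keeps only the best sample. CVaR and Gibbs objectives address this mismatch by weighting the lower tail [2, 3]. Qiu, Lumbreras, Li and Rebentrost place these objectives in a common framework, the Quantum Tilted Loss (QTL) [4]. Their sample bound grows exponentially with the tilt. Their experiments on Erdős–Rényi MaxCut indicate that tilted training raises the probability of optimal bitstrings.

This leaves a basic question: **how much probability can a fixed number of layers put on the exact optimum?** The answer determines what a strongly tilted loss can achieve and how many shots it needs.

The mean energy is comparatively well understood. On the Sherrington–Kirkpatrick (SK) model it has an exact formula [5], and a recent preprint shows that it approaches the ground energy density [6]. Neither result bounds the probability of an exact optimum. For that probability, there are rigorous ensemble averages for random $k$-SAT at small angles [7] and results for nearly symmetric costs [8]. There is numerical evidence for low-autocorrelation binary sequences (LABS) [9], an approximate Boltzmann description at depth one [10], and a saddle-point study of tilted SK outputs [11]. At fixed depth, random angles are within a polynomial factor of the best angles when the cost takes polynomially many values [12]. We know of no general lower bound showing that the best angles give an exponential gain.

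We prove such a bound by treating a tilt $e^{\gamma H}$ and a phase gate $e^{-i\varphi H}$ as values of one analytic function. Our contributions:

- **A transfer inequality.** Every schedule of tilts gives a success guarantee for a two-parameter family of QAOA circuits. No locality, spectral gap, small-angle or randomness assumption is needed.
- **Explicit exponential gains.** We evaluate the guarantee for worst-case families and for SK, Erdős–Rényi MaxCut, random $k$-SAT, LABS and the Sachdev–Ye–Kitaev (SYK) model.
- **Finite-shot training.** Minimizing the empirical QTL on a grid realizes the guarantee. On an explicit weighted MaxCut family, every depth-one minimizer of the mean energy has success probability zero.

The closest rigorous work concerns a different algorithm, the short-path method of Hastings [13] and Dalzell et al. [14], recently developed further through tilted walks [15]. Our two inputs, a log-Sobolev-type inequality and the response of the cost to bit-flip noise, are taken from [13, 14]. The algorithm of [14] prepares the ground state of an auxiliary Hamiltonian. We use a constant number of standard QAOA layers and obtain larger proved gains for homogeneous costs. Le Gall and Tamaki [16] dequantized the guarantees of [14], and their classical running times are also smaller than our corresponding shot counts.

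## Definition and properties.

Logarithms are natural. Write $\tau=2^{-n}\mathrm{Tr}$ and $\|A\|_q=\tau(|A|^q)^{1/q}$, and let $\|A\|$ be the operator norm. The QTL of [4] is
$$L_\gamma(H,\rho)=\frac1\gamma\log\mathrm{Tr}(e^{\gamma H}\rho),$$
with $L_0(H,\rho)=\mathrm{Tr}(H\rho)$. The smallest eigenvalue of $H$ is $E_0$.

**Three settings.** Each setting has an algebra $\mathcal A$ of $2^n\times2^n$ matrices, a basis of monomials and an initial state $|\Omega\rangle$.

| Setting | Algebra and basis | Initial state | Mixer $B$ |
|---|---|---|---|
| Diagonal | Diagonal matrices, products of $Z_j$ | Uniform superposition | $\sum_j(\mathbb I-X_j)/2$ |
| Pauli | All matrices, Pauli strings | $n$ Bell pairs | $\sum_j(\mathbb I-\Phi_j)$ |
| Majorana | All matrices, products of $2n$ Majorana operators | $n$ Bell pairs | $\sum_j(\mathbb I-W_j\otimes\overline{W_j})/2$ |

Here $\Phi_j$ projects onto the $j$th Bell pair, and $W_j$ is the product of all Majorana operators except the $j$th. The first row is standard QAOA. In the other two, $\mathcal A$ acts on one half of each pair, similarly to the thermofield ansatz of [17].

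Let $N$ multiply each monomial by its degree, and put $T_z=e^{-zN}$. We call $H$ *homogeneous of degree $k$* if $NH=kH$. In all three settings,
$$\langle\Omega|A|\Omega\rangle=\tau(A),\qquad e^{-i\beta B}A|\Omega\rangle=(T_{i\beta}A)|\Omega\rangle\qquad(A\in\mathcal A).\tag{1}$$

**Noise.** For $s\ge0$, the map $T_s$ is a mixture of unitary conjugations: bit flips, single-qubit Paulis or the $W_j$, respectively. It is therefore positive, unital and contractive in operator norm. It is also self-adjoint with respect to $\tau$.

We use the hypercontractive inequalities
$$\|T_sA\|_2\le\|A\|_{1+e^{-2s}},\qquad\|T_sA\|_{1+e^{2s}}\le\|A\|_2.\tag{2}$$
They are proved for Hermitian qubit operators in [18] and for fermions in [19]. They extend to all $A\in\mathcal A$, because the induced Schatten norms of a completely positive map are attained on Hermitian inputs [20].

**Circuits.** Fix a Hermitian $H\in\mathcal A$ and a *schedule* $\gamma_1,\dots,\gamma_p\le0$. For $\theta=(\beta,\varphi)$, let $\rho(\theta)$ be the system state of
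$$|\psi(\theta)\rangle=e^{-i\beta B}e^{-i\varphi\gamma_1H}\cdots e^{-i\beta B}e^{-i\varphi\gamma_pH}|\Omega\rangle.\tag{3}$$
The index counts layers backwards from the measurement. We write $L_\gamma=L_\gamma(H,\rho(0))$ for the untrained loss, and
$$K(\gamma)=\gamma L_\gamma=\log\tau(e^{\gamma H}).$$

**Targets.** A *target* is a nonzero projector $\Pi\in\mathcal A$. Define
$$\alpha=\tau(\Pi),\qquad D=\log\frac1\alpha,\qquad P(\theta)=\mathrm{Tr}(\Pi\rho(\theta)).$$
Thus $\alpha=P(0)$ is the success probability of random guessing. Let $P_p$ be the supremum of $P(\theta)$ over all $\theta$ and all schedules of length $p$.

The energy of the target after noise of duration $s$, and its gap to the untrained loss, are
$$E(s)=\frac{\tau(\Pi\,T_sH)}{\alpha},\qquad J(s)=\sup_{\gamma\le0}|\gamma|\,\big(L_\gamma-E(s)\big).\tag{4}$$
The quantity $J(s)\ge0$ is the Chernoff exponent for random guessing to reach the energy $E(s)$. For homogeneous $H$, we have $E(s)=e^{-ks}E(0)$.

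## Main results: from tilts to gates.

All proofs are in the supplemental material.

**Result 1: transfer inequality.** *In any of the three settings, fix $H$, a target $\Pi$ and a schedule. For $b>0$ and $0<t<1$, put $a=\tanh(b/2)$ and*
$$\Xi=\frac{t}{1-t}\Big[\,2a\sum_{j=1}^p|\gamma_j|\big(L_{\gamma_j}-E(jtb)\big)-(1-a)D-2\Big].\tag{5}$$
*Then some $\theta\in[0,2\pi]\times[-\sqrt n,\sqrt n]$ satisfies*
$$P(\theta)\ge\alpha e^{\Xi}.$$
*Moreover, let $\Lambda=(2p+1)n+\|H\|\sum_j|\gamma_j|+1$, and let $\Theta$ be a grid covering this rectangle with spacing at most $1/(6\Lambda)$. Some $\theta\in\Theta$ satisfies $P(\theta)\ge\alpha e^\Xi/4$.*

The grid needs only $O(\Lambda^2\sqrt n)$ points. For a fixed schedule it does not depend on the target, although its best point may.

For a homogeneous diagonal cost, a negative schedule and $\Pi=|x\rangle\langle x|$, Eq. (5) has the form $\Xi=-\lambda H(x)-C$, with $\lambda>0$ and $C$ independent of $x$. A uniformly random grid point therefore outputs every $x$ with probability at least $2^{-n}e^{-\lambda H(x)-C}/(4|\Theta|)$. This is a one-sided, angle-averaged form of the Boltzmann behaviour described in [10].

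**Result 2: the gain at fixed depth.** *The following hold for every $H$ and every target.*

*(a) If $0<s\le1$ and $0<J\le J(s)$, then*
$$\log\frac{P_1}{\alpha}\ge\frac{s\,(J-2)}{\log(7+4D/J)}.\tag{6}$$

*(b) There is a universal constant $C$ such that, for every $p$,*
$$\log\frac{P_p}{\alpha}\ge\mathcal I-\frac{C(D+1)}{\sqrt p},\qquad\mathcal I=\int_0^\infty J(s)\,ds.\tag{7}$$

Since $D\le n\log2$, one layer gives an exponential gain whenever $J(s)=\Omega(n)$ at a constant $s\in(0,1]$. Depth $O(\epsilon^{-2})$ gives the factor $e^{\mathcal I-\epsilon n}$.

The coefficient of $\mathcal I$ is optimal within a factor of two. Take $H=\sum_jZ_j$, and let $\Pi$ project onto energies at most $-\epsilon n$. Then $\mathcal I\ge\epsilon^2n/4$, while $P_p\le1$ gives
$$\log(P_p/\alpha)\le D=\big(\epsilon^2/2+O(\epsilon^4)\big)n+O(\log n).$$

For homogeneous costs with $E(0)<0$, the optimal tilt in (4) solves $K'(\gamma)=e^{-ks}E(0)$. Its magnitude increases as the circuit proceeds. An ascending schedule thus appears across layers, whereas in [4] it runs across training iterations.

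**Result 3: finite-shot training.** *In Result 1, suppose that $\Pi$ lies in the ground space, and let $0<P_\star\le\alpha e^\Xi/4$. Fix $\varepsilon>0$, $\delta\in(0,1)$ and a training tilt $\Gamma\le-\varepsilon^{-1}\log(8/P_\star)$. At each $\theta\in\Theta$, take*
$$m\ge12P_\star^{-1}\log(|\Theta|/\delta)$$
*independent projective measurements $X_1,\dots,X_m$ of $H$. Let $\hat\theta$ minimize the empirical QTL*
$$\hat L_\Gamma(\theta)=\frac1\Gamma\log\Big(\frac1m\sum_{i=1}^me^{\Gamma X_i}\Big).$$
*With probability at least $1-\delta$, the state $\rho(\hat\theta)$ has weight at least $P_\star/8$ on energies at most $E_0+\varepsilon$.*

For integer costs, $\varepsilon=1/2$ gives exact optima. When $\Lambda$ is polynomial, the whole training run costs $\mathrm{poly}(n)\log(2/\delta)/P_\star$ shots. Training therefore does not consume the exponential gain.

## Application: worst-case costs and tilted-QAOA benchmarks.

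**Corollary 4 (worst-case families).** *Let the target lie in the ground space.*

*(a) Let $H=\sum_Qc_QQ$ be a traceless Pauli sum. Suppose that on each qubit the terms acting nontrivially have total weight $\sum|c_Q|\le1$, and that $E_0\le-\epsilon n$ with $\epsilon>0$. Then $\mathcal I\ge\epsilon^3n/6$ in the Pauli setting, and in the diagonal setting if $H$ is diagonal.*

*(b) Let $H\ne0$ be homogeneous of degree $k\ge1$. Suppose that at most $2^{(1-\kappa)n}$ eigenvalues, counted with multiplicity, are at most $(1-\eta)E_0$, where $\kappa,\eta\in(0,1]$. Then*
$$\mathcal I\ge\frac{\kappa\eta}{2k}\,n\log2-1.$$

*In both cases $P_1\ge\alpha e^{cn}$ for large $n$, where $c>0$ depends only on $\epsilon$, or on $\kappa,\eta,k$.*

Part (a) covers MaxCut on every simple graph of maximum degree $d$ without isolated vertices. Such a graph has a matching of size at least $n/(4d)$. Cutting its edges with independent random orientations, and placing the other vertices at random, shows that $H=d^{-1}\sum_{ij}Z_iZ_j$ satisfies the hypothesis with $\epsilon=1/(4d^2)$.

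For diagonal costs, the hypothesis of (b) is that of [14, Theorem 6]. With amplitude amplification, fixed-depth QAOA needs $O(2^{(1-c)n/2})$ circuit calls for any $c<0.5\,\kappa\eta/k$. The short-path guarantee has $c\approx0.1856\,\kappa\eta/k$.

In the next statement, a bitstring or ground state $x$ is the target $|x\rangle\langle x|$. "With high probability" refers to the instance, as $n\to\infty$. Let $e_*\approx0.7632$ be the Parisi ground-state constant. The decimal exponents use this numerical value.

**Corollary 5 (benchmarks).**

*(a) For every $\epsilon>0$ there are $p$ and $d_0$ with the following property. For the SK model, and for MaxCut on $G(n,d/n)$ with fixed $d\ge d_0$, with high probability every optimal bitstring has*
$$P_p\ge2^{-n}\exp\big[(e_*^2/4-\epsilon)n\big].$$
*For small $\epsilon$ this exceeds $2^{-0.8n}$. For large enough $d_0$, both models also have $P_1\ge2^{-0.96n}$.*

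*(b) For every $u_0>0$ there is $c>0$ with the following property. For fixed $k$ and $u\in[u_0,1]$, with high probability every solution of a random $k$-SAT formula with $u2^kn$ clauses has $P_1\ge2^{-(1-c/k)n}$.*

*(c) There is $c>0$ such that, for all large $n$, every optimal LABS sequence has $P_1\ge2^{-(1-c)n}$.*

*(d) There is $c>0$ such that, with high probability, every ground state of the quartic SYK model on $2n$ Majorana operators has $P_1\ge2^{-(1-c)n}$ in the Majorana setting.*

For SK, amplitude amplification turns (a) into $O(2^{0.4n})$ circuit calls. The exponent proved in [14] is $0.5-2.7\times10^{-5}$.

The mean energy cannot replace the tilted loss in Result 3.

**Proposition 6 (failure of the mean).** *Let the weighted graph consist of $n/10$ copies of five disjoint edges with weights $1,3,3,7,7$. Every global minimizer of the mean energy of depth-one QAOA outputs a maximum cut with probability zero. In contrast, Corollary 4(a) applies to this family with $\epsilon=3/10$.*

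## Conclusion and outlook.

The tilted loss of the untrained state, together with the noise stability of a target, certifies how much a fixed number of layers can amplify that target. For the families above the amplification is exponential, and tilted training finds it. Part of the exponential cost of reaching the lower tail can therefore be paid with a constant number of layers in place of shots.

Two questions remain open. The best universal coefficient of $\mathcal I$ lies between one and two, and we do not know its value. We also do not know whether mean-energy training loses an exponential factor on typical MaxCut instances, since Proposition 6 concerns a constructed family at depth one.

## Supplemental material

### A. Proof of Result 1

We continue the circuit amplitude to complex angles. The continuation cannot be too small under weak noise and weak tilt, and hypercontractivity bounds it from above under strong noise and strong tilt. Convexity then forces it to be large for some unitary circuit. Differentiating an interpolation bound at the boundary, as in Step 3, is familiar from [21]. Step 4 is the Nelson–Segal estimate from constructive field theory, as in [22].

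For $z,w\in\mathbb C$, let $M_j$ denote left multiplication by $e^{w\gamma_jH}$ on $\mathcal A$. Define
$$A(z,w)=T_zM_1T_zM_2\cdots T_zM_p(\mathbb I),\qquad F(z,w)=e^{w^2}\,\frac{\tau(\Pi A(z,w))}{\alpha}.$$
The factor $e^{w^2}$ serves only to keep the phase angle bounded. For real $x,y$, put
$$\mu(x,y)=\sup_{u,v\in\mathbb R}\log|F(x+iu,y+iv)|,\qquad\mu_0=\mu(0,0).$$

**Step 1: convexity.** The function $F$ is entire. It is bounded whenever the real parts of its arguments are bounded. Given $\xi_0,\xi_1,\nu\in\mathbb R^2$, apply Hadamard's three-lines theorem to
$$\zeta\mapsto F\big(\xi_0+\zeta(\xi_1-\xi_0)+i\nu\big),\qquad0\le\operatorname{Re}\zeta\le1.$$
Taking the supremum over $\nu$ shows that $\mu$ is convex on $\mathbb R^2$.

**Step 2: imaginary arguments are circuits.** By (1), $|\psi(\theta)\rangle=A|\Omega\rangle$ with $A=A(i\beta,-i\varphi)$. Cauchy–Schwarz gives
$$P(\theta)=\|\Pi A\|_2^2\ge\frac{|\tau(\Pi A)|^2}{\alpha}=\alpha e^{2\varphi^2}|F(i\beta,-i\varphi)|^2.\tag{8}$$
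Hence $|F(i\beta,-i\varphi)|\le e^{D/2-\varphi^2}$. Also $F(0,0)=1$, and $F(i\beta,-i\varphi)$ is $2\pi$-periodic in $\beta$ because $N$ has integer spectrum. So $\mu_0\ge0$, and it is attained at a point $\theta_0$ with $\beta\in[0,2\pi]$ and $\varphi^2\le D/2\le n$. At this point,
$$P(\theta_0)\ge\alpha e^{2\mu_0}.\tag{9}$$

**Step 3: a lower bound.** Fix $x\ge0$ and let $g(y)=\sup_v\log|F(x,y+iv)|$. This function is convex, again by the three-lines theorem.

When $w$ is imaginary, $T_x$ and every $M_j$ are contractions in operator norm. Hence $|F(x,iv)|\le1$. Since $F(x,0)=1$, we get $g(0)=0$.

Because $T_x\mathbb I=\mathbb I$,
$$\partial_wA(x,0)=\sum_j\gamma_jT_{jx}H,\qquad\partial_wF(x,0)=\sum_j\gamma_jE(jx).$$
The ratio $g(y)/y$ is nondecreasing for $y>0$, and it is at least $y^{-1}\log|F(x,y)|$. The latter tends to $\sum_j\gamma_jE(jx)$ as $y\downarrow0$. Thus
$$\mu(x,y)\ge g(y)\ge y\sum_j\gamma_jE(jx)\qquad(x,y\ge0).\tag{10}$$

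**Step 4: an upper bound.** Take $z=b+iu$ and $w=a+iv$. Put $q=1+e^b$ and $q'=1+e^{-b}$. Then
$$\frac1{q'}-\frac1q=a,\qquad\frac1{q'}=\frac{1+a}2.$$
By (2) and Hölder's inequality, every $Y\in\mathcal A$ satisfies
$$\|T_{b/2}M_jT_{b/2}Y\|_2\le\|e^{w\gamma_jH}\,T_{b/2}Y\|_{q'}\le\|e^{w\gamma_jH}\|_{1/a}\|T_{b/2}Y\|_q\le e^{aK(\gamma_j)}\|Y\|_2.$$
The map $T_{iu}$ preserves $\|\cdot\|_2$. Using $T_{b/2}\mathbb I=\mathbb I$, we can write
$$A(z,w)=T_{b/2}\,(T_{iu}T_{b/2}M_1T_{b/2})\cdots(T_{iu}T_{b/2}M_pT_{b/2})(\mathbb I).$$
Move the leftmost $T_{b/2}$ onto $\Pi$ by self-adjointness. By (2), $\|T_{b/2}\Pi\|_2\le\|\Pi\|_{q'}=\alpha^{(1+a)/2}$. Cauchy–Schwarz and $|e^{w^2}|\le e$ now give
$$\mu(b,a)\le1+\frac{1-a}2D+a\sum_jK(\gamma_j).\tag{11}$$

**Step 5: interpolation.** Convexity gives $\mu(tb,ta)\le(1-t)\mu_0+t\mu(b,a)$. Inserting (10) and (11),
$$(1-t)\mu_0\ge ta\sum_j\big[\gamma_jE(jtb)-K(\gamma_j)\big]-t\,\frac{1-a}2D-t.$$
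For $\gamma\le0$ we have $\gamma E-K(\gamma)=|\gamma|(L_\gamma-E)$. Therefore $2\mu_0\ge\Xi$, and (9) proves the first claim.

**Step 6: the grid.** The eigenvalues of $N$ lie in $[0,2n]$, and $\alpha^{-1/2}\le e^n$. Bounding each factor of $A(z,w)$ as a map on $(\mathcal A,\|\cdot\|_2)$ gives $\mu\le\Lambda$ on $[-1,1]^2$. By convexity and $\mu_0\ge0$, we get $\mu\le\mu_0+1$ on $[-1/\Lambda,1/\Lambda]^2$.

Cauchy's estimate then bounds both partial derivatives of $F$ by $e\Lambda e^{\mu_0}$ at imaginary arguments. Some grid point is within $1/(12\Lambda)$ of $\theta_0$ in each coordinate. At that point,
$$|F|\ge(1-e/6)e^{\mu_0}\ge e^{\mu_0}/2.$$
Equation (8) completes the proof. ∎

### B. Proof of Result 2

Optimize each tilt in (5). Since $P_p\ge\alpha$, we may replace $t/(1-t)$ by $t$, whatever the sign of the bracket. This gives
$$\log\frac{P_p}\alpha\ge t\Big[2a\sum_{j=1}^pJ(jtb)-(1-a)D-2\Big].\tag{12}$$

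**(a)** Take $b=\log(7+4D/J)$ and $t=s/b<1$. Then $a\ge3/4$ and $(1-a)D=2D/(1+e^b)\le J/2$. The bracket in (12) is at least $J-2$.

**(b)** We first bound $J$. The operator $\omega=T_s\Pi/\alpha$ is positive, with $\tau(\omega)=1$ and $\tau(\omega H)=E(s)$. The Gibbs variational principle, Jensen's inequality and (2) give
$$0\le J(s)\le\tau(\omega\log\omega)\le\log\tau(\omega^2)\le\frac{2D}{1+e^{2s}}.\tag{13}$$
In particular $J\le D$ and $\mathcal I\le D$. We may therefore assume $p>4$.

Set $b=p^{-1/4}$ and $h_0=p^{-3/4}$. For $h\in[h_0,2h_0]$, take $t=h/b\le2p^{-1/2}<1$. Since $2a/b\ge1-b^2/12$, Eq. (12) becomes
$$\log\frac{P_p}\alpha\ge\Big(1-\frac1{12\sqrt p}\Big)\,h\sum_{j=1}^pJ(jh)-\frac{2(D+2)}{\sqrt p}.\tag{14}$$
The function $J$ need not be monotone, so we average over $h$ with the probability density $2h_0/h^2$. Substituting $s=jh$ in each term,
$$\mathbb E_h\Big[h\sum_{j=1}^pJ(jh)\Big]=\int_0^\infty J(s)\,\frac{2h_0}s\,\#\Big\{1\le j\le p:\frac s{2h_0}\le j\le\frac s{h_0}\Big\}\,ds.$$
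For $s\le ph_0$, the count is at least $s/(2h_0)-1$. By (13), the average is therefore at least
$$\int_{2h_0}^{ph_0}J(s)\Big(1-\frac{2h_0}s\Big)ds\ge\mathcal I-2h_0D-2h_0D\log p-De^{-2ph_0}.$$
Each error term is $O(D/\sqrt p)$. Together with (14), this proves (7). ∎

*Explicit schedules.* Suppose that known tilts $\gamma(s)$ satisfy $|\gamma(s)|(L_{\gamma(s)}-E(s))\ge J_-(s)$, where $J_-\ge0$ is nonincreasing. Then $h_0\sum_jJ_-(jh_0)\ge\int_{h_0}^{ph_0}J_-$. The schedule $\gamma_j=\gamma(jh_0)$ therefore achieves (7) with $\int J_-$ in place of $\mathcal I$. This applies to every use of (7) below, with $\gamma(s)=0$ wherever the stated lower bound is negative.

### C. Proof of Result 3

For an energy sample $X$, the variable $e^{\Gamma(X-E_0)}$ lies in $[0,1]$. Let $W(\theta)$ and $\hat W(\theta)$ be its true and empirical means. Since $\Gamma<0$, the point $\hat\theta$ maximizes $\hat W$.

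By Result 1, some grid point has $W\ge P_\star$. By the multiplicative Chernoff bound, its empirical mean is at most $P_\star/2$ with probability at most $e^{-mP_\star/8}$. A point with $W\le P_\star/4$ has $\hat W\ge P_\star/2$ with probability at most $e^{-mP_\star/12}$.

A union bound gives $W(\hat\theta)>P_\star/4$ with probability at least $1-\delta$. Finally,
$$W(\hat\theta)\le\Pr[X\le E_0+\varepsilon]+e^{\Gamma\varepsilon},\qquad e^{\Gamma\varepsilon}\le P_\star/8.\qquad∎$$

### D. Proof of Corollary 4

**(a)** Let $H_j$ collect the terms whose last nontrivial factor is on qubit $j$, and let $H_{<j}=\sum_{i<j}H_i$. Since $\|H_j\|\le1$, we have $e^{\gamma H_j}\preceq\mathbb I\cosh\gamma+H_j\sinh\gamma$. Also $\tau(e^{\gamma H_{<j}}H_j)=0$. The Golden–Thompson inequality gives
$$\tau\big(e^{\gamma(H_{<j}+H_j)}\big)\le\cosh(\gamma)\,\tau\big(e^{\gamma H_{<j}}\big).$$
Hence $K(\gamma)\le n\gamma^2/2$.

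Next, $\|T_sH-H\|\le s\sum_Q\deg(Q)|c_Q|\le sn$, so $E(s)\le-(\epsilon-s)n$. For $s\le\epsilon$, the tilt $\gamma=-(\epsilon-s)$ gives
$$J(s)\ge n(\epsilon-s)^2/2.$$
Integrating proves the bound on $\mathcal I$. For depth one, use (6) at $s=\epsilon/2$.

**(b)** Take $\gamma=-\kappa n\log2/(\eta|E_0|)$. Splitting the spectrum at $(1-\eta)E_0$ gives $\tau(e^{\gamma(H-E_0)})\le2\cdot2^{-\kappa n}$. Since $E(s)-E_0\le ks|E_0|$,
$$J(s)\ge\Big(1-\frac{ks}\eta\Big)\kappa n\log2-\log2.$$
Integrate over $0\le s\le\eta/k$. For depth one, use (6) at $s=\eta/(2k)$. ∎

### E. Proof of Corollary 5

**A common estimate.** Let $H$ be random and homogeneous of degree $k$. Suppose there are deterministic $\mathcal E,V>0$ such that $E_0\le-\mathcal E$ with high probability, $R:=\mathcal E^2/(2V)=\Theta(n)$, and
$$\log\mathbb E\,\tau(e^{\gamma H})\le V\gamma^2/2+O(1)\qquad(-\mathcal E/V\le\gamma\le0).$$
Apply Markov's inequality at $n+1$ equally spaced tilts, and use the convexity of $K$ between them. With high probability, $K(\gamma)\le V\gamma^2/2+O(\log n)$ on the whole interval.

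Choose $\gamma(s)=-\mathcal Ee^{-ks}/V$. Simultaneously for all targets in the ground space,
$$J(s)\ge Re^{-2ks}-O(\log n),\qquad\mathcal I\ge\frac R{2k}-O(\log^2n).\tag{15}$$
The second bound follows by integrating the first up to $s=\log n$.

**(a)** For SK, $H=n^{-1/2}\sum_{i<j}g_{ij}Z_iZ_j$ with independent standard Gaussians. We may take $V=n/2$, and $E_0/n\to-e_*$ in probability.

For $G(n,d/n)$, let $H=d^{-1/2}\sum_{ij}Z_iZ_j$, summed over edges. By [23], the maximum cut has size $\big(d/4+e_*\sqrt{d/4}+o_d(\sqrt d)\big)n$ with high probability. There are $dn/2+o(n)$ edges, so $E_0\le-(e_*-o_d(1))n$.

A fixed string cuts at most $n^2/4$ pairs. Independence of the edges gives, for $\gamma\le0$,
$$\log\mathbb Ee^{\gamma H(x)}\le\frac{dn}2\Big(\cosh\frac\gamma{\sqrt d}-1\Big)+\frac d2.$$
For $|\gamma|\le2$ we may therefore take $V=(1+O(1/d))n/2$. This range suffices because $2e_*<2$.

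In both models $k=2$, and $R/n$ can be made arbitrarily close to $e_*^2$. Equations (7) and (15) prove the fixed-depth bound. Numerically, $e_*^2/(4\log2)>0.209$.

For depth one, use (5) with $b=5/2$, $t=0.085$ and $\gamma_1=\gamma(tb)$. Up to an arbitrarily small error, $\Xi/n$ is at least
$$\frac t{1-t}\big[2ae_*^2e^{-4tb}-(1-a)\log2\big]>0.029>0.04\log2.$$

**(b)** The clauses are independent, each on $k$ distinct variables with uniform signs. Let $H$ count violated clauses. Then
$$\mathbb E\,\tau(e^{-H})=\big(1-2^{-k}(1-e^{-1})\big)^{u2^kn}\le e^{-0.63un}.$$
Thus $K(-1)\le-0.6un$ with high probability.

Set $s=u/(4ku+2)$. The noise $T_s$ flips each bit with probability $r=(1-e^{-s})/2\le s/2$. Fix a string $x$. For a clause $C$, let $\xi_C$ be the probability that the noisy string violates $C$ if $x$ satisfies $C$, and let $\xi_C=0$ otherwise.

These variables are independent, lie in $[0,r]$, and have mean $2^{-k}(1-(1-r)^k)\le2^{-k}kr$. Hence $\mathbb E\exp(\sum_C\xi_C/r)\le e^{2kun}$, and
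$$\Pr\Big[\sum_C\xi_C\ge r(2ku+1)n\Big]\le e^{-n}.$$
By a union bound over $x$, with high probability every solution has $E(s)\le un/4$. The tilt $\gamma=-1$ then gives $J(s)\ge un/3$. Since $s\ge u_0/(6k)$, Eq. (6) proves the claim.

**(c)** The centred LABS cost is
$$H=\sum_{l=1}^{n-1}\Big(\sum_{i=1}^{n-l}Z_iZ_{i+l}\Big)^2-\binom n2=H_4+H_2.$$
Here $H_4$ is homogeneous of degree four, and $H_2=2\sum_{l}\sum_{i\le n-2l}Z_iZ_{i+2l}$ has norm at most $n^2/2$.

For a string $x$, put $f_x(\phi)=n^{-1/2}|\sum_jx_je^{ij\phi}|$. With the normalized measure on the circle,
$$\int f_x^4=2-\frac1n+\frac{2H(x)}{n^2}.$$
By [24], Legendre sequences of prime period $(1+o(1))n$, rotated by a quarter period and truncated or extended to length $n$, have $\int f_x^4\to7/6$. Thus $E_0\le-0.4n^2$ for large $n$. For an optimal string,
$$E(s)\le e^{-4s}E_0+sn^2,\qquad\text{so}\qquad E(1/15)\le-0.2n^2.$$

We next bound the lower tail of $H$. Let $\chi(v)=v^4$ for $0\le v\le20$, continued linearly with matching slope. Then $v^4-v^6/400\le\chi(v)\le v^4$. The function $Y(x)=\int\chi(f_x)$ is convex on $\mathbb R^n$. By Parseval's identity it is $O(n^{-1/2})$-Lipschitz.

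For uniform $x$, Khintchine's inequality gives $\mathbb Ef_x(\phi)^6\le15$. Hence $\mathbb EY\ge1.9$ for $n\ge16$. Talagrand's inequality [25] states that a convex $\ell$-Lipschitz function of uniform signs deviates from its mean by $v$ with probability at most $C_0e^{-c_0v^2/\ell^2}$, for universal $C_0,c_0>0$. For some $c_1>0$ and all large $n$, this gives
$$\Pr[H\le-0.1n^2]\le\Pr[Y\le1.8]\le e^{-c_1n}.$$
Take $\gamma=-2c_1/n$. Since $H\ge-n^2/2$, we get $\tau(e^{\gamma H})\le e^{0.2c_1n}+1$. Therefore $J(1/15)\ge0.2c_1n-\log2$, and (6) applies.

**(d)** Here $H=\binom{2n}4^{-1/2}\sum_{|S|=4}g_S\chi_S$, where the $\chi_S$ are Majorana monomials and the $g_S$ are independent standard Gaussians. The monomials are unitary, so Wick's formula gives $\mathbb E\,\tau(H^{2l})\le(2l-1)!!$. The odd moments have mean zero. We may therefore take $V=1$.

By [26] and the sign symmetry of the couplings, $E_0\le-c_2\sqrt n$ with high probability for a constant $c_2>0$. Apply (15), and then (6) at $s=1/8$. ∎

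### F. Proof of Proposition 6

Let $H=\sum w_{ij}Z_iZ_j$, and consider $e^{-i\beta B}e^{-i\varphi H}|+\rangle^{\otimes n}$. An edge of weight $w$ is in the state
$$\cos(w\varphi)|{++}\rangle-ie^{-2i\beta}\sin(w\varphi)|{--}\rangle,$$
so $\langle ZZ\rangle=-\sin(2\beta)\sin(2w\varphi)$.

Write $2\varphi=\pi/2+\xi$. The mean energy of one copy is $\sin(2\beta)f(\xi)$, where
$$f(\xi)=6\cos3\xi+14\cos7\xi-\cos\xi.$$
Since $\xi=7\xi-2\cdot3\xi$, we have $|\sin(\xi/2)|\le|\sin(7\xi/2)|+2|\sin(3\xi/2)|$. Cauchy–Schwarz gives
$$1-\cos\xi\le\tfrac{31}{21}S,\qquad S=3(1-\cos3\xi)+7(1-\cos7\xi).$$
Hence $19-f(\xi)=2S-(1-\cos\xi)\ge\frac{11}{21}S\ge0$. So $f\le19$, with equality exactly when $\cos\xi=1$. Since $f(\xi+\pi)=-f(\xi)$, also $f\ge-19$, with equality exactly when $\cos\xi=-1$.

Every minimizer of the mean therefore has $\sin(2\beta)\cos\xi=-1$. On an edge of weight one this gives $\langle ZZ\rangle=1$, so that edge is never cut. Every maximum cut contains it.

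Finally, $H/7$ has weight at most one on each qubit and ground energy $-3n/10$, as Corollary 4(a) requires. ∎
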